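\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem*{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\mm}{\mathfrak{m}}

\begin{document}
\title[]{Sums of Eigenfunctions on the Cube: Sharp Thresholds for Rational Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\phi_k$ be the standard Dirichlet eigenfunctions of $[0,1]^d$, $d \geq 2$, with eigenvalues $\lambda_k$, and let
$$ f_N(x) = \sum_{k \leq N} \frac{1}{\sqrt{\lambda_k}} \frac{|\phi_k(x)|}{\|\phi_k\|_{L^\infty}}.$$
Cheng, Mishne and Steinerberger proved that each rational point of the open square is a strict local minimum of $f_N$ once $N$ is large; their estimate asks for at least $N \gtrsim q^4$ when the denominator is $q$. We find the true order of this threshold, for every rational point and every $d \geq 2$, in terms of continued fractions. On the square it ranges from $q^2$ to $q^{10/3}$. Along lines parallel to an axis we also find the optimal constant in the worst case. Finally, $f_N$ has $(C_d+o(1))N^2$ interior local minima, and they equidistribute.
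\end{abstract}
\maketitle

\section{Introduction}

\subsection{Introduction.} This paper is concerned with a function that Cheng, Mishne and Steinerberger \cite{cms} proposed as a detector of distinguished points on a manifold. Given the Laplacian eigenfunctions $-\Delta\phi_k=\lambda_k\phi_k$, it is
$$ f_N(x) = \sum_{k \leq N} \frac{1}{\sqrt{\lambda_k}} \frac{|\phi_k(x)|}{\|\phi_k\|_{L^\infty}}.$$
On the interval and on the square, the points that its local minima detect are the rational ones. We answer the quantitative form of this statement on cubes.
\begin{quote}
\textbf{Question.} How many eigenfunctions does it take to detect a given rational point, and how many points are detected by the first $N$?
\end{quote}

\subsection{The interval and the square.} On $[0,1]$ the function is a multiple of $\sum_{k\leq N}|\sin k\pi x|/k$. Steinerberger \cite{stein} showed that $p/q$ is a strict local minimum for $N \geq (1+o(1))q^2/\pi$, and that this is optimal for $p=q-1$. The square is the subject of \cite[Theorem 1]{cms}.

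\begin{thm}[Cheng, Mishne and Steinerberger, 2017]
On $[0,1]^2$, if $0<y<1$ and $0<p/q<1$, then $f_N(\cdot,y)$ has a local minimum at $p/q$ for all large $N$. Every rational point of $(0,1)^2$ is a strict local minimum of $f_N$ for all large $N$.
\end{thm}

A remark after their proof gives $N \gtrsim q^4/\min(y,1-y)$ as the range in which the first statement can be expected from that argument, and the authors anticipate a qualitative extension to $[0,1]^d$. We know of no later improvement. Their proof applies the one-dimensional argument to each row of frequencies separately. We treat the ball of frequencies as a whole, and its curvature produces additional cancellation.

\subsection{Organization.} The three theorems are stated in \S 2 and proved in \S 3. In \S 4 we explain the exponent informally and discuss the scope of the results.

\section{Three Sharp Results}

Throughout, $d \geq 2$, $\omega_d$ is the volume of the unit ball in $\R^d$, and
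$$\sigma=\frac{d+1}{2}.$$
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ unless a subscript says otherwise. We list $\N^d=\{1,2,\dots\}^d$ by increasing Euclidean length, breaking ties in any way, and let $\cK_N$ consist of the first $N$ vectors. As in \cite{cms} we use the product eigenfunctions, so that
$$ f_N(x)=\frac1\pi\sum_{k\in\cK_N}\frac{1}{|k|}\prod_{j=1}^d|\sin \pi k_jx_j|.$$
Fractions are always reduced.

\subsection{The threshold of a rational point.} For rational $x\in(0,1)^d$, let $N^*(x)$ be the least positive integer such that $x$ is a strict local minimum of $f_N$ for all $N\geq N^*(x)$. For rational $t\in(0,1)$ and arbitrary $y\in(0,1)^{d-1}$, define $N^*_y(t)$ in the same way using the function $f_N(\cdot,y)$ of one variable.

Expand $t=p/q$ as a continued fraction whose last partial quotient is at least $2$, and let $1=q_0\leq q_1<\dots<q_r=q$ be the denominators of the convergents. We put
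$$ T(t)=\sum_{i=0}^{r-1}\frac{q_{i+1}^{\sigma}}{q_i} \qquad\mbox{and}\qquad H(t)=\big(q\,T(t)\big)^{1/\sigma}.$$

\begin{theorem}
Every local minimum of $f_N$ in $(0,1)^d$ is strict and rational. For every rational $x\in(0,1)^d$,
$$ N^*(x)\asymp \max_{1\leq j\leq d}H(x_j)^d.$$
Moreover, $N_y^*(t)\lesssim H(t)^d$ for every rational $t\in(0,1)$, uniformly in $y\in(0,1)^{d-1}$.
\end{theorem}

The last term of $T$ is at least $q^{\sigma-1}$, and $q_{i+2}\geq 2q_i$ gives $T\lesssim q^\sigma$. Hence
$$ q\leq H(p/q)\lesssim q^{1+1/\sigma}=q^{\frac{d+3}{d+1}}.$$
The upper bound is attained at $1/q$. The lower bound gives the right order when the partial quotients are bounded, as for quotients of consecutive Fibonacci numbers. On the square, if $q$ is the larger of the two denominators, we obtain
$$ q^2\lesssim N^*(x)\lesssim q^{10/3},$$
and both ends occur. Thus $q^4/\min(y,1-y)$ can be replaced by $q^{10/3}$, with no dependence on $y$, and by no smaller power.

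\subsection{The optimal constant on a line.} The constant $1/\pi$ from the interval has a counterpart in each dimension. Define
$$ G(s)=\frac8\pi\sum_{h=1}^\infty\frac{h^{1-\sigma}}{4h^2-1}\sin\Big(2\pi hs-\frac{\pi\sigma}{2}\Big) \qquad\mbox{and}\qquad \kappa_d=\left(\frac{d\,\|G\|_{L^\infty}}{2\pi\,\omega_{d-1}}\right)^{1/\sigma}.$$

\begin{theorem}
Fix $y\in(0,1)^{d-1}$. As $q\to\infty$,
$$ \max_{\substack{0<p<q\\ \gcd(p,q)=1}}N^*_y(p/q)=\left(\frac{\omega_d\,\kappa_d^d}{2^d}+o(1)\right)q^{\frac{d(d+3)}{d+1}},$$
and $N_y^*(1/q)$ has the same asymptotics.
\end{theorem}

The constant is the same for all $y$, rational or not, although the rate of convergence may depend on $y$.

\subsection{The number of local minima.} We shall see that the coordinates of a local minimum have denominators at most $\sqrt{\lambda_N}/\pi$. There are $(1+o(1))(12/\pi^2)^d\omega_d^{-2}N^2$ points with this property. A definite proportion of them, strictly between $0$ and $1$, are local minima.

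\begin{theorem}
There is a constant $0<\rho_d<1$, given by \eqref{rho} below, such that for every box $\Omega\subset(0,1)^d$ the number of local minima of $f_N$ in $\Omega$ is
$$ \left(\Big(\frac{12\rho_d}{\pi^2}\Big)^d\,\frac{|\Omega|}{\omega_d^2}+o(1)\right)N^2\qquad\mbox{as}~N\to\infty.$$
\end{theorem}

For comparison, the condition $N\gtrsim q^4$ accounts for only $O(N)$ points of the square.

\section{Proofs}

We write $e(s)=e^{2\pi i s}$, we let $\langle s\rangle\in[-1/2,1/2)$ be the representative of $s$ modulo $1$, and $\|s\|=|\langle s\rangle|$. We also abbreviate
$$ \delta=\frac{d-1}{d+1}\qquad\mbox{and}\qquad S(s)=\sin(2\pi s-\pi\sigma/2).$$
Call $R$ a \emph{radius} for $N$ if
$$\{k\in\N^d:|k|<R\}\subset\cK_N\subset\{k\in\N^d:|k|\leq R\}.$$
Every $N$ has the radius $\sqrt{\lambda_N}/\pi$, and every $R\geq\sqrt d$ is a radius for some $N$. The letters $R$ and $N$ are always related in this way. Thus $N\asymp R^d$ and $N=(1+o(1))2^{-d}\omega_dR^d$. We use the classical lattice point estimate of Sierpi\'nski and Landau (see \cite{ikkn}),
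\begin{equation}\label{landau}
\#\{k\in\Z^d:|k|\leq R\}=\omega_dR^d+O(R^{d-1-\delta}).
\end{equation}
It implies that only $O(R^{d-1-\delta})$ lattice points satisfy $||k|-R|\leq R^{-\delta}$.

\subsection{Proof of Theorem 1.} Write $x=(t,y)$ and $k=(m,n)$, where $t$ and $m$ are the first coordinates. Let $g(s)=\sgn(\sin\pi s)\cos\pi s$ and $w_y(n)=\prod_j|\sin\pi n_jy_j|$, and set
$$ A=\sum_{k\in\cK_N,\ mt\in\Z}\frac{m}{|k|}\,w_y(n),\qquad B=\sum_{k\in\cK_N}\frac{m}{|k|}\,g(mt)\,w_y(n).$$
Let $A_j,B_j$ be the same sums with the $j$-th coordinate in the role of the first. The comparison of these two sums comes from \cite{cms,stein}. We need to know that it is also necessary for a minimum.

\begin{lemma}\label{crit}
Let $x=(t,y)\in(0,1)^d$. The function $f_N(\cdot,y)$ has a local minimum at $t$ if and only if $|B|<A$. The function $f_N$ has a local minimum at $x$ if and only if $|B_j|<A_j$ for all $j$. In both cases the minimum is strict.
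\end{lemma}

\begin{proof}
As $v\to0$,
$$|\sin\pi m(t+v)|=|\sin\pi mt|+\pi m\big(\mathbf 1_{mt\in\Z}|v|+g(mt)v\big)+O_m(v^2).$$
Multiplying these expansions gives, for $v\in\R^d$,
$$ f_N(x+v)-f_N(x)=\sum_{j=1}^d\big(A_j|v_j|+B_jv_j\big)+O_N(|v|^2).$$
This proves sufficiency and strictness. If $|B|\geq A$, then the derivative of $f_N(\cdot,y)$ at $t$ in one of the two directions is nonpositive. On a short interval on that side every summand is concave, and the summand $k=(1,\dots,1)$ is strictly concave. So $t$ is not a local minimum. The same applies to each coordinate.
\end{proof}

Since $A=0$ unless $t=p/q$ with $q<R$, the first assertion of Theorem 1 follows. From now on $t=p/q$, $T=T(t)$, $H=H(t)$, and
$$ \cA=2^dqR^{-d}A,\qquad \cB=2^dqR^{-d}B.$$
Counting terms shows that $\cA\leq 2^d$. We will express $\cB$ through the kernel
$$ K(\xi)=\int_{|z|\leq1}\frac{z_1}{|z|}\sin(2\pi z\cdot\xi)\,dz,\qquad\xi\in\R^d.$$

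\begin{lemma}\label{kernel}
The function $K$ is odd in $\xi_1$ and $|K(\xi)|\lesssim(1+|\xi|)^{-\sigma}$. For $|\xi|\geq1$,
\begin{equation}\label{Kasy}
K(\xi)=\frac{\xi_1}{\pi|\xi|^{\sigma+1}}\Big(S(|\xi|)+O(|\xi|^{-1/2})\Big).
\end{equation}
For $R\geq\sqrt d$ and $\xi\in[-1/2,1/2]^d$,
\begin{equation}\label{poisson}
\sum_{k\in\Z^d,\ 0<|k|\leq R}\frac{k_1}{|k|}\sin(2\pi k\cdot\xi)=R^dK(R\xi)+O(R^{d-1-\delta}).
\end{equation}
\end{lemma}

\begin{proof}
The surface measure of the unit sphere has Fourier transform $2\pi|\xi|^{1-d/2}J_{d/2-1}(2\pi|\xi|)$. Differentiating in $\xi_1$ and using polar coordinates, we get
$$ K(\xi)=\frac{2\pi\xi_1}{|\xi|^{d+1}}\int_0^{|\xi|}s^{d/2}J_{d/2}(2\pi s)\,ds.$$
By the standard expansion of Bessel functions, the integrand for $s\geq1$ is
$$\pi^{-1}s^{\sigma-1}\cos(2\pi s-\pi\sigma/2)+Cs^{\sigma-2}S(s)+O(s^{\sigma-3})$$
with $C=C(d)$. Integrate the first two terms by parts. Since $\sigma\geq3/2$, the integral equals $(2\pi^2)^{-1}|\xi|^{\sigma-1}S(|\xi|)+O(|\xi|^{\sigma-3/2})$. This proves \eqref{Kasy}, and the decay estimate follows because $K$ is bounded.

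For \eqref{poisson} we use the usual smoothing argument from lattice point theory. Let $\psi\geq0$ be smooth, even, supported in the unit ball and of integral $1$. Let $\varepsilon=R^{-\delta}/2$, and let $\Psi$ be the convolution of $\Phi(z)=(z_1/|z|)\mathbf 1_{|z|\leq R}$ with $\varepsilon^{-d}\psi(z/\varepsilon)$. At a lattice point $k\neq0$ the difference $\Psi(k)-\Phi(k)$ is $O(\varepsilon/|k|)$ if $|k|<R-\varepsilon$, zero if $|k|>R+\varepsilon$, and $O(1)$ otherwise. By \eqref{landau}, replacing $\Phi$ by $\Psi$ changes the sum by $O(R^{d-1-\delta})$. Poisson summation gives
$$ \sum_{k\in\Z^d}\Psi(k)\sin(2\pi k\cdot\xi)=R^d\sum_{\nu\in\Z^d}K(R(\xi+\nu))\,\widehat\psi(\varepsilon(\xi+\nu)).$$
The term $\nu=0$ is $R^dK(R\xi)+O(\varepsilon R^{d-1})$, because $|\xi||K(R\xi)|\lesssim1/R$. The other terms contribute
$$\lesssim R^{d-\sigma}\sum_{\nu\neq0}|\nu|^{-\sigma}(1+\varepsilon|\nu|)^{-d}\lesssim(R/\varepsilon)^{d-\sigma}\lesssim R^{d-1-\delta}.\qedhere$$
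\end{proof}

Next we expand $g$. The function $a\mapsto g(a/q)$ is odd on $\Z/q\Z$ and equals $\cos(\pi a/q)$ for $0<a<q$. The identity $\sum_{a=1}^{q-1}\sin(\pi al/q)=\cot(\pi l/2q)$, valid for odd $l$, gives its finite sine series:
\begin{equation}\label{sine}
g(mt)=\sum_{1\leq h<q/2}c_h\sin(2\pi m\theta_h),\qquad \theta_h=\langle ht\rangle,
\end{equation}
where
$$ c_h=\frac1q\left(\cot\frac{\pi(2h+1)}{2q}+\cot\frac{\pi(2h-1)}{2q}\right).$$
Unspecified sums over $h$ have the range $1\leq h<q/2$, and $h\mapsto q|\theta_h|$ permutes this range. Both angles lie in $(0,\pi/2]$, where $s\cot s\leq1$; on $(0,\pi/4]$ we also have $s\cot s\geq\pi/4$. Therefore
\begin{equation}\label{ch}
0<c_h\leq\bar c_h:=\frac{8h}{\pi(4h^2-1)}\leq\frac1h,\qquad\mbox{and}\qquad c_h\geq\frac1{4h}\quad\mbox{if}~h\leq\frac q4.
\end{equation}
For fixed $h$ we have $c_h\to\bar c_h$ as $q\to\infty$.

\begin{lemma}\label{formula}
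Let $\mu$ be a real measure on $[-1/2,1/2]^{d-1}$, of finite total variation $|\mu|$, such that $w_y(n)=\int e(n\cdot\eta)\,d\mu(\eta)$ for all $n\in\Z^{d-1}$ with $|n|\leq R$. Then
$$ \cB=q\sum_hc_h\int K(R\theta_h,R\eta)\,d\mu(\eta)+O\big(|\mu|\,qR^{-1-\delta}\log q\big).$$
\end{lemma}

\begin{proof}
The summand of $B$ is even in each coordinate of $k$, vanishes on the coordinate hyperplanes, and is bounded by $|\mu|$. By \eqref{landau}, $2^dB$ differs by $O(|\mu|R^{d-1-\delta})$ from the sum over all $k\in\Z^d$ with $0<|k|\leq R$. Insert \eqref{sine} and $w_y(n)=\int\cos(2\pi n\cdot\eta)\,d\mu$. We may replace $\sin(2\pi m\theta_h)\cos(2\pi n\cdot\eta)$ by $\sin 2\pi(m\theta_h+n\cdot\eta)$, since the added terms cancel under $m\mapsto-m$. Now apply \eqref{poisson} and $\sum_hc_h\lesssim\log q$.
\end{proof}

One such measure comes from the Fourier series $|\sin\pi s|=\sum_{l\in\Z}b_le(ls)$, where $b_l=2/(\pi(1-4l^2))$. For $\ell\in\Z^{d-1}$ put $b_\ell=\prod_jb_{\ell_j}$ and $\eta_\ell=(\langle\ell_jy_j\rangle)_j$. Let $\mu_y$ be the sum of the point masses $b_\ell$ at $\eta_\ell$. Then $|\mu_y|\lesssim1$, and
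\begin{equation}\label{mean}
\mm(y):=\mu_y(\{0\})=\prod_{j}\ \sum_{l:\ ly_j\in\Z}b_l\ \geq\Big(\frac4{3\pi}\Big)^{d-1}.
\end{equation}
Indeed, $\sum_{l\in\Z}b_l=0$, the terms with $l\neq0$ are negative, and $l=\pm1$ do not occur in \eqref{mean}.

Let $p_i/q_i$ be the convergents of $t$ and $\vartheta_i=|q_it-p_i|$. For $0\leq i<r$ we have the standard facts \cite{khinchin}
\begin{equation}\label{cf}
\frac1{2q_{i+1}}\leq\vartheta_i\leq\frac1{q_{i+1}},\qquad\|ht\|\geq\vartheta_i\quad\mbox{for}~0<h<q_{i+1}.
\end{equation}
So any $q_{i+1}$ consecutive multiples of $t$ are $\vartheta_i$-separated modulo $1$. As $\sigma>1$, the classical splitting into blocks $q_i\leq h<q_{i+1}$ gives
\begin{equation}\label{dio}
\sum_{h=1}^{q-1}\frac1{h\|ht\|^\sigma}\leq\sum_{i=0}^{r-1}\frac{2\zeta(\sigma)}{q_i\vartheta_i^{\sigma}}\lesssim T.
\end{equation}
Finally, with $\xi=(\theta_h,\eta)$, define
$$ P(R)=\sum_hc_h\int\frac{\theta_h}{|\xi|^{\sigma+1}}\,S(R|\xi|)\,d\mu_y(\eta).$$
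This is a trigonometric series in $R$ with frequencies $\pm|\xi|$, where $|\xi|\geq1/q$. By \eqref{ch} and \eqref{dio}, the absolute values of its coefficients add up to $O(T)$. Lemma \ref{formula} and \eqref{Kasy} show that for $R\geq q$
\begin{equation}\label{BP}
\cB=\frac{q}{\pi R^\sigma}\Big(P(R)+O\big(T\sqrt{q/R}\big)\Big)+O(R^{-\delta}\log R).
\end{equation}

\begin{proof}[Proof of the upper bounds in Theorem 1]
Let $y\in(0,1)^{d-1}$ be arbitrary, let $R\geq4dq$, and put $W=\prod_j\min(1,R\|y_j\|)$. We show that both $\cA$ and $\cB$ carry the factor $W$.

For $0<s\leq1/2$ and an integer $n_0\geq2$ we have
$$\sum_{l=1}^{n_0}|\sin\pi ls|\gtrsim n_0\min(1,n_0s).$$
If $n_0s\leq1$, this follows from $\sin\pi ls\geq2ls$ for $l\leq n_0/2$. Otherwise the sum is at least $\sum_l\sin^2\pi ls\geq n_0/2-1/(2\sin\pi s)\geq n_0/4$. In $A$, keep only the terms with $R/4<m\leq R/2$ and all $n_j\leq R/(2d)$. They have $|k|<R$ and $m/|k|\geq1/4$, and there are $\gtrsim R/q$ values of $m$. Hence $\cA\gtrsim W$.

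We now build a measure $\mu$ for Lemma \ref{formula} with $|\mu|\lesssim W$, as a product over the coordinates. If $R\|y_j\|>1/2$, we use the same factor as in $\mu_y$. If $R\|y_j\|\leq1/2$, we extend $s\mapsto\sin(\pi|s|\,\|y_j\|)$ from $[-R,R]$ with period $2R$. This function is continuous, even and $O(R\|y_j\|)$, and its derivative has variation $O(\|y_j\|)$ over a period. Its $l$-th Fourier coefficient is therefore real and $O(R\|y_j\|/(1+l^2))$. We place this coefficient at $\langle l/2R\rangle$.

Lemmas \ref{kernel} and \ref{formula} together with \eqref{dio} now give
$$|\cB|\lesssim W\left(\frac{qT}{R^\sigma}+\frac{q\log q}{R^{1+\delta}}\right)\lesssim W\left(\Big(\frac HR\Big)^\sigma+\frac qR\right).$$
Since $q\leq H$, we get $|B|<A$ once $R/H$ exceeds a constant depending on $d$. By Lemma \ref{crit} this proves $N_y^*(t)\lesssim H^d$. Applying it to each coordinate proves $N^*(x)\lesssim\max_jH(x_j)^d$.
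\end{proof}

For the lower bound we must find a radius at which the contributions of the different convergents have the same sign. We use a Riesz product, as in the proof of Sidon's theorem on lacunary series \cite[Chapter VI]{zygmund}.

\begin{proof}[Proof of the lower bound in Theorem 1]
Let $x=(t,y)$ be rational. After permuting coordinates, $H(y_j)\leq H=H(t)$ for all $j$. We will find $\alpha,M>0$, depending only on $d$, such that if $H\geq Mq$, then $|B|\geq A$ for some $N$ with a radius in $[\alpha H,2\alpha H]$. This gives $N^*(x)\gtrsim H^d$ when $H\geq Mq$. The case $H<Mq$ is immediate: either $q\geq\sqrt d$ and $A=0$ for $R=q$, or $H\lesssim1\leq N^*(x)$.

Fix $0<\alpha,\varepsilon<1$ and put $L=\alpha H$. In this proof $o(1)$ refers to $H/q\to\infty$ with $\alpha,\varepsilon$ fixed, and is uniform in $x$. In particular $q/L=o(1)$ and $q^{\sigma-1}=(q/H)^\sigma T=o(T)$. Suppose that $|B|<A$ whenever $L\leq R\leq2L$. Then $|\cB|\leq2^d$, so \eqref{BP} and $L^\sigma/q=\alpha^\sigma T$ yield
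\begin{equation}\label{small}
\sup_{L\leq R\leq2L}|P(R)|\lesssim(\alpha^\sigma+o(1))\,T.
\end{equation}

\emph{Step 1: the relevant convergents.} Let $\tau_i=q_{i+1}^\sigma/q_i$ and
$$ I=\{0\leq i<r:\ q_{i+1}\geq6q_i~\mbox{ and }~\tau_i\geq T/(\log H)^2\}.$$
The indices violating the first condition contribute at most $6\sum_iq_{i+1}^{\sigma-1}\lesssim q^{\sigma-1}$ to $T$. Those violating the second contribute $O(T/\log H)$, as $r\lesssim\log q$. Hence $\sum_{i\in I}\tau_i=(1-o(1))T$. For $i\in I$ we have $q_i\leq q/6$ and $\vartheta_i\leq1/6$. So $\theta_{q_i}=s_i\vartheta_i$ with $s_i=\pm1$, and by \eqref{ch} and \eqref{cf}
\begin{equation}\label{diag}
\sum_{i\in I}c_{q_i}\vartheta_i^{-\sigma}\geq\Big(\frac14-o(1)\Big)T.
\end{equation}

\emph{Step 2: the Riesz product.} If $i<i'$ are in $I$, then $\vartheta_{i'}\leq1/(6q_{i'})\leq1/(6q_{i+1})\leq\vartheta_i/3$. The combinations of the $\vartheta_i$, $i\in I$, with coefficients in $\{-1,0,1\}$ are therefore distinct elements of $q^{-1}\Z$. It follows that
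$$ 0\leq\Pi(R):=\prod_{i\in I}\big(1+\varepsilon s_iS(R\vartheta_i)\big)=1+\varepsilon\sum_{i\in I}s_iS(R\vartheta_i)+\sum_{\nu\in q^{-1}\Z}\gamma_\nu e(\nu R),\qquad|\gamma_\nu|\leq\varepsilon^2.$$
Fix a smooth probability density $\chi$ supported in $[1,2]$, and write $\E F=\int F(Ls)\chi(s)\,ds$ for a function $F$ of $R$. Then $|\E\,e(\nu R)|\lesssim(1+L|\nu|)^{-2}$. For $L\geq q$ and every real $s$ this gives
\begin{equation}\label{orth}
\sum_{\nu\in q^{-1}\Z}|\E\,e((\nu-s)R)|\lesssim1,\qquad\sum_{\substack{\nu\in q^{-1}\Z\\|\nu-s|\geq1/(2q)}}|\E\,e((\nu-s)R)|\lesssim\frac{q^2}{L^2}=o(1).
\end{equation}
In particular $\E\,\Pi\lesssim1$. Recall that the coefficients of $P$ have total size $O(T)$. By \eqref{orth}, the constant term of $\Pi$ contributes $o(T)$ to $\E(P\Pi)$, and the terms $\gamma_\nu$ contribute $O(\varepsilon^2T)$. In the products $S(R|\xi|)S(R\vartheta_i)$, the frequencies $\pm(|\xi|+\vartheta_i)$ contribute $o(T)$. What remains is
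\begin{equation}\label{pair}
\E(P\Pi)=\frac\varepsilon2\sum_{i\in I}\sum_hc_h\int\frac{s_i\theta_h}{|\xi|^{\sigma+1}}\,\E\cos\big(2\pi R(|\xi|-\vartheta_i)\big)\,d\mu_y(\eta)+O(\varepsilon^2T)+o(T).
\end{equation}

\emph{Step 3: the terms $h\neq q_i$.} Here $|\theta_h|\neq\vartheta_i$. If $|\theta_h|>\vartheta_i$ or $|\xi|\leq\vartheta_i/2$, then $||\xi|-\vartheta_i|\geq1/(2q)$. Summing first over $i$ and using \eqref{orth}, we see that these terms contribute $o(T)$. In the other terms $|\theta_h|<\vartheta_i$ and the integrand is $O(\vartheta_i^{-\sigma})$. By \eqref{cf}, such $h$ are at least $q_{i+1}$, and at most two of them lie in any block of $q_{i+1}$ consecutive integers. Since $c_h\leq1/h$ and $q_{i+2}\geq2q_i$, their contribution is
$$\lesssim\sum_iq_{i+1}^{\sigma-1}\log\frac{2q}{q_{i+1}}\lesssim q^{\sigma-1}=o(T).$$

\emph{Step 4: the terms $h=q_i$.} We claim that the integral in \eqref{pair} equals $(\mm(y)+o(1))\vartheta_i^{-\sigma}$, uniformly in $i\in I$. The atom at $\eta=0$ gives the main term. The integrand is at most $\vartheta_i^{-\sigma}$ in absolute value and $\sum|b_\ell|<\infty$. So it suffices to show, for each fixed $\ell$, that $L(|\xi|-\vartheta_i)\to\infty$ uniformly over the cases in which $\eta_\ell\neq0$, where $\xi=(\theta_{q_i},\eta_\ell)$.

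Choose $j$ with $\ell_jy_j\notin\Z$, and let $q'$ be the denominator of $y_j$. Then $\|\ell_jy_j\|\geq1/q'$. Apply \eqref{dio} to $y_j$ and keep only the term given by the residue of $|\ell_j|$ modulo $q'$. We obtain
$$\frac1{|\ell_j|\,\|\ell_jy_j\|^{\sigma+1}}\lesssim q'\,T(y_j)=H(y_j)^\sigma\leq H^\sigma,\qquad\mbox{and so}\qquad|\eta_\ell|\gtrsim_\ell H^{-\sigma/(\sigma+1)}.$$
On the other hand, $i\in I$ implies $\vartheta_i^{-\sigma}\geq\tau_i\geq H^{\sigma-1}/(\log H)^2$. Consequently
$$ L(|\xi|-\vartheta_i)=\frac{L|\eta_\ell|^2}{|\xi|+\vartheta_i}\geq\frac L3\min\Big(|\eta_\ell|,\frac{|\eta_\ell|^2}{\vartheta_i}\Big)\gtrsim_{\alpha,\ell}\min\left(H^{\frac1{\sigma+1}},\ \frac{H^{\frac2{\sigma+1}-\frac1\sigma}}{(\log H)^2}\right).$$
This tends to infinity because $\sigma>1$, which proves the claim.

Combining Steps 3 and 4 with \eqref{mean}, \eqref{diag} and \eqref{pair} bounds $\E(P\Pi)$ from below. Since $\Pi\geq0$ and $\E\,\Pi\lesssim1$, \eqref{small} bounds it from above. With positive constants depending only on $d$,
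$$ C_1\varepsilon-C_2\varepsilon^2-o(1)\leq\frac{\E(P\Pi)}T\leq C_3\alpha^\sigma+o(1).$$
Choose $\varepsilon$ with $C_2\varepsilon\leq C_1/2$, and then $\alpha$ with $C_3\alpha^\sigma\leq C_1\varepsilon/4$. We reach a contradiction as soon as $H/q$ exceeds some $M=M(d)$.
\end{proof}

\subsection{Proof of Theorem 2.} We need an asymptotic formula for $\cA$. For $s\in\R$, $z\in\R^{d-1}$ and $0<u\leq1$ let
$$ V(s,z)=\frac{|s|\,\mathbf 1_{s^2+|z|^2\leq1}}{\sqrt{s^2+|z|^2}},\qquad v(s)=\int V(s,z)\,dz,\qquad a(u)=2u\sum_{j\geq1}v(ju).$$
The function $v$ is continuous, even, supported in $[-1,1]$, and positive for $0<|s|<1$. Hence $a$ is continuous and positive on $(0,1)$, and
\begin{equation}\label{azero}
\lim_{u\to0}a(u)=\int_\R v(s)\,ds=\frac{2\omega_{d-1}}d.
\end{equation}

\begin{lemma}\label{Aasy}
If $q\leq R$, then $\cA=\mm(y)\,a(q/R)+O(D_R(y)+R^{-\delta})$, where
$$ D_R(y)=\sum_{\ell:\ \eta_\ell\neq0}|b_\ell|\min\Big(1,\frac1{R|\eta_\ell|}\Big).$$
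\end{lemma}

\begin{proof}
By symmetry and \eqref{landau},
$$ 2^dA=\sum_{\substack{0<|m|\leq R\\ q\mid m}}\ \sum_\ell b_\ell\sum_{n\in\Z^{d-1}}V\Big(\frac mR,\frac nR\Big)e(n\cdot\eta_\ell)+O(R^{d-1-\delta}).$$
In each coordinate of $z$, the function $V(s,z)$ is unimodal with total variation at most $2$. If $\eta_\ell=0$, comparing sum and integral one coordinate at a time shows that the inner sum is $R^{d-1}v(m/R)+O(R^{d-2})$. If $\eta_\ell\neq0$, it is trivially $O(R^{d-1})$. It is also $O(R^{d-2}/|\eta_\ell|)$, by summation by parts in the coordinate where $\eta_\ell$ is largest in absolute value. There are at most $2R/q$ values of $m$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Put $Q=\kappa_dq^{1+1/\sigma}$. Here $y$ is fixed, and $o(1)$ refers to $q\to\infty$, uniformly in $p$ and in $R\geq Q/2$. By dominated convergence $D_R(y)=o(1)$. Lemma \ref{Aasy} and \eqref{azero} then give $\cA=2\mm(y)\omega_{d-1}/d+o(1)$.

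The integers $j_h=q\theta_h$ have distinct nonzero absolute values. So the atoms $\eta_\ell\neq0$ contribute to $q^{-\sigma}P(R)$ at most
$$\sum_{\ell:\ \eta_\ell\neq0}|b_\ell|\sum_{j\geq1}\big(j^2+q^2|\eta_\ell|^2\big)^{-\sigma/2}=o(1),$$
again by dominated convergence. Inserting this and $T\lesssim q^\sigma$ into \eqref{BP}, we see that $\mm(y)$ cancels from the quotient:
\begin{equation}\label{ratio}
\frac BA=\Big(\frac QR\Big)^\sigma\,\frac{G_{p/q}(R/q)}{\|G\|_{L^\infty}}+o(1),\qquad G_{p/q}(s)=\sum_hc_h\frac{\sgn j_h}{|j_h|^\sigma}\,S(|j_h|s).
\end{equation}
Note that $G(s)=\sum_{h\geq1}\bar c_hh^{-\sigma}S(hs)$. For $p=1$ we have $j_h=h$, so $G_{1/q}\to G$ uniformly. Also $G_{(q-1)/q}=-G_{1/q}$.

We show that the other numerators give less. Let $p\not\equiv\pm1\pmod q$, fix $J$, and assume $q>2J^2$. The terms with $h>J$ or $|j_h|>J$ contribute $O(J^{-1/2})$ to $G_{p/q}$. The remaining pairs $(h,j_h)$ belong to the lattice $\{(h,j):j\equiv hp \pmod q\}$. Any two of them have a determinant that is divisible by $q$ and at most $2J^2$ in absolute value, hence zero. If there are such pairs, they are therefore positive integer multiples of one lattice vector $(h_0,j_0)$ with $h_0\geq1$ and $j_0\neq0$. The assumption on $p$ gives $h_0|j_0|\geq2$. Since $h\bar c_h$ decreases, these pairs contribute at most
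$$\sum_{l\geq1}\frac{\bar c_{lh_0}}{(l|j_0|)^\sigma}\leq\frac1{h_0|j_0|}\sum_{l\geq1}\frac{\bar c_l}l\leq\frac2\pi.$$
On the other hand, $\bar c_1/2=\int_0^1G(s)S(s)\,ds\leq(2/\pi)\|G\|_{L^\infty}$, so $\|G\|_{L^\infty}\geq2/3>2/\pi$. Taking $J$ large, we conclude that $\|G_{p/q}\|_{L^\infty}\leq\|G\|_{L^\infty}+o(1)$ for all $p$.

Fix $0<\varepsilon<1/2$ and let $q$ be large. By \eqref{ratio}, $|B|<A$ for all $p$ and all $R\geq(1+\varepsilon)Q$. As $G$ has period $1$, the interval $[(1-\varepsilon)Q,(1-\varepsilon)Q+q]$ contains an $R$ with $|G(R/q)|=\|G\|_{L^\infty}$. Since $q=o(Q)$, for this $R$ and $p=1$ we get $|B|>A$. The theorem follows from Lemma \ref{crit} and $N=(1+o(1))2^{-d}\omega_dR^d$.
\end{proof}

\subsection{Proof of Theorem 3.} For $0<u,\beta<1$ define
\begin{equation}\label{rho}
Z(u,\beta)=2\sum_{j\geq1}K\Big(\frac ju,0\Big)\cot(\pi j\beta),\qquad\rho_d=\int_0^1\!\!\int_0^1\mathbf 1_{|Z(u,\beta)|<a(u)}\,2u\,d\beta\,du.
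\end{equation}
Limit laws for other cotangent sums can be found in \cite{bettin,bfh}. Our argument follows a pattern familiar from that subject: truncate the series and apply equidistribution.

\begin{lemma}\label{atoms}
The series $Z$ converges absolutely almost everywhere, the set $\{|Z(u,\beta)|=a(u)\}$ has measure zero, and $0<\rho_d<1$.
\end{lemma}

\begin{proof}
Let $K_j=K(j/u,0)$, so that $|K_j|\lesssim(u/j)^\sigma$. We have $3\sigma/4\geq9/8$, and $s\mapsto s^{3/4}$ is subadditive. Hence
$$\int_0^1\Big(\sum_j|K_j\cot\pi j\beta|\Big)^{3/4}d\beta\lesssim\sum_j|K_j|^{3/4}\lesssim u^{3\sigma/4}.$$
This proves convergence. It also shows that $Z(u,\cdot)\to0$ in measure as $u\to0$, so $\rho_d>0$ by \eqref{azero}.

The function $s\mapsto K(s,0)$ is real-analytic and not identically zero, so $K_1\neq0$ for almost every $u$. Fix such a $u$ and consider
$$ F(z)=2\sum_{j\geq1}K_j\frac{1+z^j}{1-z^j},\qquad|z|<1.$$
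The functions $(1+z^j)/(1-z^j)$ all have the same finite quasi-norm in the Hardy space $\mathcal H^{3/4}$, so the series converges in that space. The boundary value of $F$ at $e(\beta)$ is $iZ(u,\beta)$ almost everywhere, and $F$ is not constant because $F'(0)=4K_1$.

We use two classical facts about $\mathcal H^{3/4}$ \cite[Chapter 2]{duren}: a function whose boundary values vanish on a set of positive measure is zero, and a function with bounded boundary values is bounded. By the first, $Z(u,\cdot)$ takes each of the values $\pm a(u)$ only on a null set. By the second, if $Z(u,\cdot)$ were essentially bounded, then $F$ would be bounded with purely imaginary boundary values, hence constant. So $Z(u,\cdot)$ is essentially unbounded, and $\rho_d<1$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
Let $R=\sqrt{\lambda_N}/\pi$, and let $\mathcal F$ be the set of fractions in $(0,1)$ with denominator at most $R$. Then $\#\mathcal F=(3/\pi^2+o(1))R^2$, and every interior local minimum lies in $\mathcal F^d$. Choose $x=(t,y)$ uniformly at random from $\mathcal F^d$; its coordinates are independent. For $t=p/q$ put $u=q/R$ and $\beta=\bar p/q$, where $0<\bar p<q$ and $p\bar p\equiv1\pmod q$.

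Weil's bound for Kloosterman sums \cite[Corollary 11.12]{ik} implies that, for fixed $(l,l')\in\Z^2\setminus\{0\}$,
$$\sum_{0<p<q,\ \gcd(p,q)=1}e\Big(\frac{lp+l'\bar p}q\Big)=O_{l,l'}(q^{2/3}).$$
By Weyl's criterion and the asymptotics of $\#\mathcal F$, the law of $(t,u,\beta)$ converges to $dt\cdot2u\,du\cdot d\beta$ on $[0,1]^3$.

In particular $y$ is asymptotically uniform, so $R|\eta_\ell|\to\infty$ in probability for each fixed $\ell\neq0$. Since $\sum|b_\ell|<\infty$, it follows that $D_R(y)\to0$ and $\mm(y)\to b:=(2/\pi)^{d-1}$ in probability. Lemma \ref{Aasy} then shows that $\cA-b\,a(u)\to0$ in probability.

We turn to $\cB$ and reindex the sum in Lemma \ref{formula} by $j=q|\theta_h|$. If $\theta_h=\pm j/q$, then $j\beta\equiv\pm h/q\pmod 1$. Since $K$ is odd in its first variable,
$$\cB=\sum_{1\leq j<q/2}\Gamma_j\int K\Big(\frac ju,R\eta\Big)d\mu_y(\eta)+O(R^{-\delta}\log R),$$
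where
$$\Gamma_j=\pm qc_h=\cot\pi\Big(j\beta+\frac1{2q}\Big)+\cot\pi\Big(j\beta-\frac1{2q}\Big),\qquad|\Gamma_j|\leq\frac1{\|j\beta\|}.$$
By Lemma \ref{kernel}, the integral equals $\mm(y)K(j/u,0)+O(D_R(y))$. For fixed $j$, we also have $\Gamma_j-2\cot\pi j\beta\to0$ in probability. So, for fixed $J$, the terms $j\leq J$ add up to $bZ_J(u,\beta)$ plus an error tending to zero in probability. Here $Z_J$ is the $J$-th partial sum of $Z$, which is continuous almost everywhere.

For the tail we use that the integral is $O(j^{-\sigma})$. Let $q'=q/\gcd(j,q)$. As $l$ runs through the residues modulo $q$, the number $jl/q$ runs $q/q'$ times through the multiples of $1/q'$ modulo $1$. Thus, for $j<q/2$,
$$\sum_{0<p<q,\ \gcd(p,q)=1}\|j\bar p/q\|^{-3/4}\leq\frac q{q'}\sum_{l=1}^{q'-1}\|l/q'\|^{-3/4}\lesssim q.$$
Summing over $q\leq R$ shows that $\mathbf 1_{j<q/2}|\Gamma_j|^{3/4}$ has expectation $O(1)$, uniformly in $j$ and $R$. By subadditivity, the sum of the terms $j>J$ has absolute moment of order $3/4$ at most $O(\sum_{j>J}j^{-9/8})=O(J^{-1/8})$.

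The same approximation holds for each of the $d$ coordinates, and in each case the approximating pair $(b\,a(u),bZ_J(u,\beta))$ depends on that coordinate alone. Let $N\to\infty$ and then $J\to\infty$. The $d$ triples $(t,\cA,\cB)$, one for each coordinate, converge jointly in law to $d$ independent copies of $(t,b\,a(u),bZ(u,\beta))$. By Lemma \ref{crit}, $x$ is a local minimum exactly when $|\cB|<\cA$ in every coordinate. By Lemma \ref{atoms}, the boundary of this event is null for the limit law. The probability that $x$ is a local minimum lying in $\Omega$ therefore tends to $\rho_d^d|\Omega|$. It remains to multiply by
$$(\#\mathcal F)^d=(1+o(1))\Big(\frac{3R^2}{\pi^2}\Big)^d=(1+o(1))\Big(\frac{12}{\pi^2}\Big)^d\frac{N^2}{\omega_d^2}.\qedhere$$
\end{proof}

\section{Concluding Comments and Remarks}

\subsection{Heuristics.} The shape of $H$ has a short informal explanation. The eigenfunctions that vanish on the hyperplane $t=p/q$ create a cusp of strength about $R^d/q$, and all the others tilt it. A convergent $p_i/q_i$ gives the tilt a component of amplitude about $1/q_i$ at the small frequency $1/q_{i+1}$. The Fourier transform of a ball decays with exponent $\sigma$, so summing this component over the ball of radius $R$ gives about $R^{d-\sigma}q_{i+1}^\sigma/q_i$. Cusp and tilt balance when $R^\sigma\approx qT$, that is, at $R\approx H$.

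\subsection{The interval.} The inequality $\sigma>1$ is used throughout, so the proofs do not cover $d=1$. In terms of the frequency cutoff $R$, the worst case is of order $q^2$ on the interval by \cite{stein}, $q^{5/3}$ on the square and $q^{3/2}$ on the three-dimensional cube. The exponent $(d+3)/(d+1)$ is thus correct in every dimension.

\subsection{Multiplicity of eigenvalues.} As pointed out in \cite{cms}, $f_N$ depends on the basis chosen in each eigenspace. Our theorems concern the product basis. They hold for any ordering within an eigenspace, and also for those $N$ that cut through an eigenspace, because \eqref{landau} absorbs the lattice points on a single sphere.

\subsection{An open problem.} Theorem 2 keeps $y$ fixed. If the other coordinates also have denominators comparable to $q$, the nonzero atoms of $\mu_y$ need not be negligible in $P$. Theorem 1 shows that the exponent is unchanged, but we have not determined the constant.
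\begin{quote}
\textbf{Question.} Does $q^{-d(d+3)/(d+1)}\max N^*(x)$ converge, where the maximum is over all points whose coordinates have denominators at most $q$? If so, what is the limit?
\end{quote}

\begin{thebibliography}{9}

\bibitem{bettin} S. Bettin, On the distribution of a cotangent sum, arXiv:1411.2293.

\bibitem{bfh} B. Borda, L. Fr\"uhwirth and M. Hauke, Limit laws for cotangent and Diophantine sums, arXiv:2308.12085.

\bibitem{cms} X. Cheng, G. Mishne and S. Steinerberger, The geometry of nodal sets and outlier detection, arXiv:1706.01362.

\bibitem{duren} P. Duren, \emph{Theory of $H^p$ Spaces}, Academic Press, 1970.

\bibitem{ikkn} A. Ivi\'c, E. Kr\"atzel, M. K\"uhleitner and W. G. Nowak, Lattice points in large regions and related arithmetic functions: recent developments in a very classic topic, arXiv:math/0410522.

\bibitem{ik} H. Iwaniec and E. Kowalski, \emph{Analytic Number Theory}, American Mathematical Society, 2004.

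\bibitem{khinchin} A. Ya. Khinchin, \emph{Continued Fractions}, University of Chicago Press, 1964.

\bibitem{stein} S. Steinerberger, An amusing sequence of functions, arXiv:1610.04090.

\bibitem{zygmund} A. Zygmund, \emph{Trigonometric Series}, Vol. I, 2nd ed., Cambridge University Press, 1959.

\end{thebibliography}
\end{document}
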